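\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\ep}{\varepsilon}

\title{\LARGE \bf Null Controllability of the 2D Heat Equation on a Rectangle\\ Using a Commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a theorem of Martin, Rosier and Rouchon: on a rectangle insulated on three sides, an explicit heat flux through the fourth side brings any $L^2$ temperature to zero in any positive time. Their series for the control and all their Gevrey orders are recovered. The proof uses a Volterra operator $J$ such that $t+J$ commutes with the heat operator on even functions. The controlled trajectory is $\phi(t+J)v$, where $v$ is the uncontrolled one and $\phi$ is a step function of Gevrey order $s\in(1,2)$.
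\end{abstract}

\section{Introduction}
Null controllability of the heat equation is classically obtained by duality, through a moment problem in one dimension~\cite{FR} and through Carleman estimates in general~\cite{LR,FI}. Another line of work builds the trajectory directly, from functions of time that are smooth but not analytic~\cite{Jones,Littman,LL,LMR}.

In this second line, Martin, Rosier and Rouchon~\cite{MRR13} found an explicit and very smooth null control on a rectangle, and then on cylinders~\cite{MRR14}. They let the system evolve freely for a while, continue with a power series in one space variable whose coefficients come from a ``flat output'', and check that the two pieces fit together. Most of the effort goes into estimating all the derivatives of that series. The proof in~\cite{MRR14} is the simplest earlier one we know.

This paper gives a simpler proof of the main result of~\cite{MRR13}. Let $\Omega:=(0,L)\times(0,1)$, and write $\partial_1,\partial_2$ for the derivatives in $x_1,x_2$. The system is
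\begin{IEEEeqnarray}{rCl'l}
\partial_t\theta &=& \partial_1^2\theta+\partial_2^2\theta &\text{in }(0,T)\times\Omega,\label{eq:heat}\\
\partial_1\theta &=& 0 &\text{for }x_1\in\{0,L\},\label{eq:side}\\
\partial_2\theta &=& 0 &\text{for }x_2=0,\label{eq:bottom}\\
\partial_2\theta &=& u(t,x_1) &\text{for }x_2=1,\label{eq:top}
\end{IEEEeqnarray}
with $\theta(0,\cdot)=\theta_0\in L^2(\Omega)$. Our solutions lie in $C([0,T],L^2(\Omega))$ and are smooth on $(0,T]\times\overline\Omega$. They are determined by $\theta_0$ and $u$, since the $L^2$ norm of the difference of two solutions is nonincreasing.

One would like to multiply the uncontrolled solution $v$ by a function $\phi(t)$ that goes from $1$ to $0$. This fails because multiplication by $t$ does not commute with the heat operator. The defect disappears if $t$ is replaced by $t+J$, where
\begin{equation}\label{eq:J}
Jf(t,x_1,x_2):=\frac{x_2}{2}\int_0^{x_2}f(t,x_1,\xi)\,d\xi .
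\end{equation}
The powers of $J$ are so small that $\phi(t+J)$ can be defined by Taylor's formula for some non-analytic $\phi$, and it obeys a product rule (section~\ref{sec:cutoff}). The equation, the regularity and the series for the control all follow from this rule (section~\ref{sec:control}).

Several ingredients are borrowed. Cutting off the free evolution with a Gevrey step is the idea of~\cite{MRR13}, where it is applied to the trace at $x_2=0$. Commutation relations between a second-order operator and an integral operator like~\eqref{eq:J} are studied in~\cite{DLW}. The operator $t+J$ is an antiderivative followed by the classical Galilean symmetry $t\partial_2+x_2/2$; see~\cite{Anco} for such nonlocal symmetries. Finally, $\phi(t+J)$ is a Volterra transformation of the kind used in~\cite{Colton,SK}, as explained in section~\ref{sec:comparison}.

A smooth function $f$ on a compact box is called {\em Gevrey of order $s_0$ in $t$, $s_1$ in $x_1$ and $s_2$ in $x_2$} if
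\begin{equation*}
\abs{\partial_t^m\partial_1^l\partial_2^qf}\le C^{1+m+l+q}\,m!^{s_0}\,l!^{s_1}\,q!^{s_2}
\end{equation*}
for all $m,l,q\ge0$, and likewise with fewer variables. Throughout, $C\ge1$ stands for constants that depend neither on the point nor on any integer index. For $s>1$ and $\tau<T$ there is a function $\phi\in C^\infty(\R)$, Gevrey of order $s$, with
\begin{equation}\label{eq:step}
\phi=1\ \text{ on }(-\infty,\tau],\qquad \phi=0\ \text{ on }[T,\infty).
\end{equation}
This is classical: integrate the bump function of~\cite[Theorem~1.3.5]{Hormander} with $a_k$ proportional to $(k+1)^{-s}$. We will also use the inequalities
\begin{equation*}
p!\,q!\le(p+q)!\le2^{p+q}p!\,q!,\qquad r^p\le p!\,e^r\quad(r\ge0).
\end{equation*}

\section{The heat equation admits ``cut-offs''}\label{sec:cutoff}
Fix $\ep\in(0,T)$ and let $\norm{\cdot}$ be the supremum norm on $Q:=[\ep,T]\times[0,L]\times[-1,1]$. Let $\E$ be the space of smooth functions on $Q$ that are even in $x_2$. For $f\in\E$ the $x_2$-derivatives of odd order vanish at $x_2=0$. Hence $f$ satisfies~\eqref{eq:bottom}, and by the mean value theorem
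\begin{equation}\label{eq:odd}
\norm{\partial_2^{2n-1}f}\le\norm{\partial_2^{2n}f},\qquad n\ge1.
\end{equation}

The operator $J$ maps $\E$ into itself and commutes with $\partial_t$ and $\partial_1$. Differentiating~\eqref{eq:J} twice gives the key identity
\begin{equation*}
\partial_2^2Jf=f+\frac{x_2}{2}\,\partial_2f=f+J\partial_2^2f,\qquad f\in\E,
\end{equation*}
and therefore, by induction on $k\ge1$,
\begin{equation}\label{eq:comm}
\partial_2^2J^kf=kJ^{k-1}f+J^k\partial_2^2f.
\end{equation}
Moreover $\abs{g}\le x_2^{2k}$ implies $\abs{Jg}\le x_2^{2k+2}/(4k+2)$. Another induction gives $\abs{J^kf}\le\norm{f}\,x_2^{2k}/k!$, so that
\begin{equation}\label{eq:small}
\norm{J^kf}\le\norm{f}/k!.
\end{equation}

For a function $\psi$ of time we now set
\begin{equation}\label{eq:star}
\psi\star f:=\sum_{k\ge0}\frac{\psi^{(k)}(t)}{k!}\,J^kf,
\end{equation}
which is the Taylor series of $\psi(t+J)f$. Note that $\psi\star f=\psi f$ at $x_2=0$. This operation behaves like an ordinary product, except that $\partial_2^2$ differentiates $\psi$ just as $\partial_t$ does.

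\begin{thm}\label{thm:star}
Let $\psi$ be Gevrey of order $s\in(1,2)$ on $[\ep,T]$. For all $f\in\E$ and $p\ge0$ we have $\psi^{(p)}\star f\in\E$ and
\begin{equation}\label{eq:bound}
\norm{\psi^{(p)}\star f}\le C^{1+p}\,p!^s\,\norm{f},
\end{equation}
with $C$ independent of $f$. Furthermore
\begin{IEEEeqnarray}{rCl}
\partial_t(\psi^{(p)}\star f) &=& \psi^{(p+1)}\star f+\psi^{(p)}\star\partial_tf,\label{eq:rt}\\
\partial_2^2(\psi^{(p)}\star f) &=& \psi^{(p+1)}\star f+\psi^{(p)}\star\partial_2^2f,\label{eq:r2}\\
\partial_1(\psi^{(p)}\star f) &=& \psi^{(p)}\star\partial_1f.\label{eq:r1}
\end{IEEEeqnarray}
\end{thm}

\begin{proof}
Let $\abs{\psi^{(p)}}\le A^{1+p}p!^s$ for all $p$. By~\eqref{eq:small}, the $k$th term of $\psi^{(p)}\star f$ has norm at most $\norm{f}$ times
\begin{equation*}
\frac{A^{1+p+k}(p+k)!^s}{k!^2}\le A(2^sA)^p\,p!^s\,\frac{(2^sA)^k}{k!^{2-s}}.
\end{equation*}
The last fraction is summable in $k$ because $s<2$. This gives uniform convergence and~\eqref{eq:bound}.

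Differentiating term by term yields~\eqref{eq:rt} and~\eqref{eq:r1}. It also yields~\eqref{eq:r2}, by~\eqref{eq:comm} and a shift of the index $k$. To justify this, iterate the three termwise identities: applying $\partial_t^m\partial_1^l\partial_2^{2n}$ to each term produces finitely many series $\psi^{(p')}\star g$ with $g\in\E$, and we have just seen that these converge uniformly. Odd orders in $x_2$ follow from~\eqref{eq:odd}, applied to differences of partial sums. So the series converges in $C^\infty(Q)$.
\end{proof}

Subtracting~\eqref{eq:r2} from~\eqref{eq:rt} and using~\eqref{eq:r1} twice, we get
\begin{equation}\label{eq:commute}
(\partial_t-\Delta)(\psi\star f)=\psi\star(\partial_t-\Delta)f.
\end{equation}

\section{Null controllability}\label{sec:control}
We now cut off the uncontrolled solution. Let $\lambda_j:=(j\pi/L)^2$, and let $e_j$ be the function $\cos(j\pi x_1/L)$ normalized in $L^2(0,L)$, so that $\abs{e_j}\le\sqrt{2/L}$. Expand $\theta_0=\sum_{j,n\ge0}c_{j,n}e_j(x_1)\cos(n\pi x_2)$ in $L^2(\Omega)$; the coefficients $c_{j,n}$ are bounded. The solution for $u=0$ is
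\begin{equation*}
v:=\sum_{j,n\ge0}c_{j,n}e^{-(\lambda_j+n^2\pi^2)t}e_j(x_1)\cos(n\pi x_2).
\end{equation*}
We also set $\bar y_j(t):=\sum_{n\ge0}c_{j,n}e^{-n^2\pi^2t}$. The next lemma is the usual smoothing estimate, proved as in~\cite[Lemma~5]{MRR14}.

\begin{lem}\label{lem:free}
For each $\ep\in(0,T)$ we have $v\in\E$ and, for all $a,b,l,j\ge0$ and $t\in[\ep,T]$,
\begin{IEEEeqnarray*}{rCl}
\norm{\partial_t^a\partial_1^l\partial_2^{2b}v} &\le& C^{1+a+b+l}\,(a+b)!\;l!^{1/2},\\
\abs{\bar y_j^{(b)}(t)} &\le& C^{1+b}\,b!.
\end{IEEEeqnarray*}
\end{lem}

\begin{proof}
Put $\nu:=\lambda_j+n^2\pi^2$. After differentiation, the term $(j,n)$ of $v$ is bounded by $C\nu^{a+b}(\nu^l)^{1/2}e^{-\ep\nu}$. Apply $\nu^p\le(3/\ep)^p\,p!\,e^{\ep\nu/3}$ with $p=a+b$ and with $p=l$. This leaves a factor $e^{-\ep\nu/2}$, which is summable in $(j,n)$. For $\bar y_j$ do the same with $\nu=n^2\pi^2$ and $a=l=0$, summing over $n$ only.
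\end{proof}

The following statement is~\cite[Theorem~2]{MRR13}.

\begin{thm}\label{thm:main}
Let $\theta_0\in L^2(\Omega)$, $0<\tau<T$ and $1<s<2$. There are functions $y_j$, $j\ge0$, Gevrey of order $s$ on $[\tau,T]$, with the following property. If $u=0$ for $0\le t\le\tau$ and
\begin{equation}\label{eq:u}
u(t,x_1)=\sum_{i\ge1,\,j\ge0}e^{-\lambda_jt}e_j(x_1)\frac{y_j^{(i)}(t)}{(2i-1)!}
\end{equation}
for $\tau<t\le T$, then the solution $\theta\in C([0,T],L^2(\Omega))$ of \eqref{eq:heat}--\eqref{eq:top} issued from $\theta_0$ satisfies $\theta(T,\cdot)=0$.

For every $\ep\in(0,T)$, this solution is Gevrey of order $s$ in~$t$, $1/2$ in~$x_1$ and $s/2$ in~$x_2$ on $[\ep,T]\times\overline\Omega$. The control is Gevrey of order $s$ in~$t$ and $1/2$ in~$x_1$ on $[0,T]\times[0,L]$.
\end{thm}

\begin{proof}
Take $\phi$ as in~\eqref{eq:step} and define, for $0<t\le T$,
\begin{equation*}
\theta:=\phi\star v,\qquad u:=\partial_2\theta\big|_{x_2=1},\qquad y_j:=\phi\,\bar y_j.
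\end{equation*}
These formulas do not involve $\ep$, and theorem~\ref{thm:star} shows that $\theta\in\E$ for every $\ep\in(0,T)$.

\emph{Steering.} Equation~\eqref{eq:heat} holds by~\eqref{eq:commute}. Condition~\eqref{eq:side} holds because $\partial_1\theta=\phi\star\partial_1v$ and $J$ acts at fixed $x_1$. Condition~\eqref{eq:bottom} holds by evenness, and~\eqref{eq:top} by definition. For $t\le\tau$ the series~\eqref{eq:star} reduces to $\theta=v$. Thus $u=0$ there, and $\theta$ extends to an element of $C([0,T],L^2(\Omega))$ with initial value $\theta_0$. At $t=T$ every term of the series vanishes, so $\theta(T,\cdot)=0$.

\emph{Regularity.} By \eqref{eq:rt}--\eqref{eq:r1}, $\partial_t^m\partial_1^l\partial_2^{2n}\theta$ is a sum of $2^{m+n}$ terms of the form
\begin{equation*}
\phi^{(p)}\star\partial_t^a\partial_1^l\partial_2^{2b}v,\qquad p+a+b=m+n.
\end{equation*}
Since $p!^s(a+b)!\le(m+n)!^s\le2^{s(m+n)}m!^sn!^s$, the bound~\eqref{eq:bound} and lemma~\ref{lem:free} give
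\begin{equation*}
\norm{\partial_t^m\partial_1^l\partial_2^{q}\theta}\le C^{1+m+l+n}\,m!^s\,l!^{1/2}\,n!^s
\end{equation*}
for $q=2n$, and by~\eqref{eq:odd} also for $q=2n-1\ge1$. In both cases $n\le q$ and $n!^s\le q!^{s/2}$, because $(n+1)\cdots(2n-1)\ge2\cdots n$. This is the regularity claimed for $\theta$. That of $u$ follows on taking $q=1$ and $\ep=\tau/2$, since $u$ vanishes for $t\le\tau$.

\emph{Series for the control.} Apply~\eqref{eq:r2} $i$ times and set $x_2=0$, where $\star$ is the ordinary product:
\begin{equation*}
\partial_2^{2i}\theta(t,x_1,0)=\sum_{b=0}^i\binom ib\phi^{(i-b)}(t)\,\partial_2^{2b}v(t,x_1,0).
\end{equation*}
Now $\partial_2^{2b}v(t,x_1,0)=\sum_je^{-\lambda_jt}e_j(x_1)\bar y_j^{(b)}(t)$, so by Leibniz's formula
\begin{equation*}
\partial_2^{2i}\theta(t,x_1,0)=\sum_{j\ge0}e^{-\lambda_jt}e_j(x_1)\,y_j^{(i)}(t).
\end{equation*}
As a function of $x_2\in[-1,1]$, $\partial_2\theta$ is odd and Gevrey of order $s/2<1$, so its Taylor remainders at $0$ tend to zero uniformly. Hence $u=\sum_{i\ge1}\partial_2^{2i}\theta(t,x_1,0)/(2i-1)!$, which is~\eqref{eq:u}. Finally, Leibniz's formula and lemma~\ref{lem:free} give $\abs{y_j^{(i)}}\le C^{1+i}i!^s$ on $[\tau,T]$, uniformly in $j$. So the $y_j$ are Gevrey of order $s$, and~\eqref{eq:u} converges absolutely and uniformly because $(2i-1)!\ge i!^2$.
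\end{proof}

\section{Comparison with earlier constructions}\label{sec:comparison}
If $\phi$ is the step function chosen in~\cite{MRR13}, our functions $y_j$ and our control are exactly those of that paper. Its numerical experiments therefore illustrate the present construction too.

Three steps of the proofs in~\cite{MRR13,MRR14} are no longer needed.
\begin{itemize}
\item The estimate of all derivatives of a double series for $\theta$ (\cite[Theorem~1]{MRR13}, \cite[Proposition~7]{MRR14}) is replaced by the single-index bound~\eqref{eq:bound}. That estimate covers arbitrary Gevrey flat outputs, a generality which theorem~\ref{thm:main} does not require.
\item The expansion of the state at time $\tau$ in powers of $x_2$, with bounds on its coefficients (\cite[Lemma~1]{MRR13}, \cite[Lemma~4]{MRR14}), is not used.
\item No derivatives have to be matched at time $\tau$, since one formula gives $\theta$ on all of $(0,T]$.
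\end{itemize}

To see the link with Volterra transformations, write the powers of $J$ as single integrals by Fubini's theorem. This gives $\psi\star f=\psi f+\int_0^{x_2}K(t,x_2,\xi)f(t,x_1,\xi)\,d\xi$ with
\begin{equation*}
K(t,x_2,\xi)=\frac{x_2}{2}\sum_{k\ge0}\frac{(x_2^2-\xi^2)^k}{4^k\,k!\,(k+1)!}\,\psi^{(k+1)}(t).
\end{equation*}
Up to normalization and the boundary condition at $0$, this is the backstepping kernel of Smyshlyaev and Krstic~\cite{SK}, an explicit case of Colton's integral operators~\cite{Colton}. There it removes a time-dependent reaction term, and $\psi$ is an exponential, which never vanishes. Here $\psi$ is allowed to reach zero, and this is what brings the state to rest.

\begin{thebibliography}{99}

\bibitem{FR} H.~O. Fattorini and D.~L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' \emph{Arch. Rational Mech. Anal.}, vol.~43, pp.~272--292, 1971.

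\bibitem{LR} G.~Lebeau and L.~Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' \emph{Comm. Partial Differential Equations}, vol.~20, pp.~335--356, 1995.

\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series, vol.~34. Seoul National University, 1996.

\bibitem{Jones} B.~F. Jones, Jr., ``A fundamental solution for the heat equation which is supported in a strip,'' \emph{J. Math. Anal. Appl.}, vol.~60, pp.~314--324, 1977.

\bibitem{Littman} W.~Littman, ``Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients,'' \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, vol.~5, pp.~567--580, 1978.

\bibitem{LL} Y.-J. Lin Guo and W.~Littman, ``Null boundary controllability for semilinear heat equations,'' \emph{Appl. Math. Optim.}, vol.~32, pp.~281--316, 1995.

\bibitem{LMR} B.~Laroche, P.~Martin, and P.~Rouchon, ``Motion planning for the heat equation,'' \emph{Internat. J. Robust Nonlinear Control}, vol.~10, pp.~629--643, 2000.

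\bibitem{MRR13} P.~Martin, L.~Rosier, and P.~Rouchon, ``Null controllability of the 2D heat equation using flatness,'' arXiv:1304.5426, 2013.

\bibitem{MRR14} P.~Martin, L.~Rosier, and P.~Rouchon, ``Null controllability of the heat equation using flatness,'' \emph{Automatica}, vol.~50, pp.~3067--3076, 2014. Statements are numbered as in arXiv:1310.6179.

\bibitem{DLW} G.~Dattoli, D.~Levi, and P.~Winternitz, ``Heisenberg algebra, umbral calculus and orthogonal polynomials,'' arXiv:0712.2957, 2007.

\bibitem{Anco} S.~C. Anco, ``Local and nonlocal symmetry operators of the heat equation,'' arXiv:2612.22389, 2026.

\bibitem{Colton} D.~Colton, ``The solution of initial-boundary value problems for parabolic equations by the method of integral operators,'' \emph{J. Differential Equations}, vol.~26, pp.~181--190, 1977.

\bibitem{SK} A.~Smyshlyaev and M.~Krstic, ``On control design for PDEs with space-dependent diffusivity or time-dependent reactivity,'' \emph{Automatica}, vol.~41, pp.~1601--1608, 2005.

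\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators~I}. Springer, 1983.

\end{thebibliography}

\end{document}
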